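# Stability of Correlation Stress Testing: A Classification of Stress Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Before a stressed correlation matrix can be used to compute value-at-risk (VaR), it usually has to be replaced by a positive semidefinite one that keeps certain correlations fixed. We ask when the replacement can depend continuously on the stress scenario, with a modulus of continuity independent of the number of assets and of the current correlation matrix. Distances are measured in the entrywise maximum norm, which controls the normalized VaR of all portfolios at once.

We answer the question for every family of stress patterns. Let $k$ be the least number of assets that meet every stressed pair. If the number of stressed pairs is bounded, the Frobenius nearest correlation matrix is uniformly Lipschitz. If that number is unbounded but $k$ is bounded, it has no uniform modulus, whereas a log-determinant rule has modulus $3(k\varepsilon)^{1/3}$ and at most twice the least possible error. Among methods that are accurate up to a constant factor, the exponent $1/3$ is optimal for every such family, and the dependence on $k$ is optimal for the worst patterns. If $k$ is unbounded, no method that moves valid matrices by at most a small absolute constant has any uniform modulus. This includes the problem with no fixed correlations. As a by-product, the unit balls of the compact and of the bounded operators on $\ell_2$ are not absolute uniform retracts.

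*Subject classifications:* Finance: portfolio. Programming: nonlinear, sensitivity.
*Area of review:* Financial engineering.

## 1 Introduction

A correlation stress test starts from a current correlation matrix $C$ and changes some of its entries to express a scenario. The resulting target matrix $G$ need not be positive semidefinite, so a VaR model needs a replacement $X$. Qi and Sun (2010) collected the requirements on $X$ in three constraints:

(H1) $X$ has unit diagonal;

(H2) $X$ is positive semidefinite;

(H3) $X$ agrees with $C$ on a prescribed set $\mathcal B$ of positions.

They asked which replacement is best, and in what sense. Their choice was the feasible matrix nearest to $G$ in the Frobenius norm, following Higham (2002). Earlier proposals include those of Kupiec (1998) and Turkay, Epperlein, and Christofides (2003). Qi and Sun also observed that the computational difficulty seems to depend on where the fixed correlations are, and not only on how many there are. Later work studied degeneracy and the convergence of Newton's method (Qi 2009, Im et al. 2024). Noferini and Poloni (2026) survey the wider subject.

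This paper concerns a requirement that comes from the use of $X$. Two nearly identical scenarios should give nearly identical VaR figures for every portfolio, and the guarantee should not deteriorate when assets are added. The distance that matches this requirement is the entrywise maximum norm (Subsection 2.2). We therefore ask for which stress patterns *some* replacement method, however it is defined or computed, is uniformly continuous in this norm, independently of the number of assets and of $C$.

The maximum norm has been used for related purposes. Fan, Zhang, and Yu (2012) used it to bound errors in portfolio risk. Zhao, Roeder, and Liu (2014) and Datta and Zou (2017) repaired indefinite estimates in this norm in order to retain entrywise error bounds. Those bounds concern the distance from the replacement to the target. They give no continuity estimate between two nearby invalid targets. Hansen (2026) analyzed the Frobenius replacement under random errors, and noted that his aggregate result does not describe individual entries.

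In nonlinear functional analysis, our question is one about retractions from $\ell_\infty$ (Lindenstrauss 1964, Benyamini and Lindenstrauss 2000). Every compact convex subset of a Banach space is an absolute uniform retract (see Hájek and Medina 2021), but the modulus depends on the set. There are separable spaces whose unit balls are not such retracts (Suárez 2026). We know of no earlier result that decides the question for correlation matrices, with or without fixed entries.

The answer depends on two numbers: the number $\bar\kappa$ of stressed pairs, and the least number $k$ of assets that meet all of them. Every family of patterns falls into one row of the following table.

| Family of patterns | Best uniform modulus, with constant-factor accuracy | Frobenius replacement |
|---|---|---|
| $\bar\kappa$ bounded | of order $\varepsilon$ | attains this order |
| $\bar\kappa$ unbounded, $k$ bounded | of order $\varepsilon^{1/3}$ | no uniform modulus |
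| $k$ unbounded | none exists | no uniform modulus |

The impossibility in the last row needs much less than constant-factor accuracy. It holds for every method that moves valid targets by at most a small absolute constant. All the negative results are worst-case statements over current matrices and targets.

Thus all the correlations of a few assets with an arbitrarily large market can be stressed stably, although not with the Frobenius replacement. Stressing many disjoint pairs admits no uniformly stable method, even though that pattern is much sparser.

Section 2 formulates the problem and states the main results. Section 3 constructs stable rules by convex optimization, and Section 4 proves their optimality. Section 5 treats unbounded $k$, using three constructions given in Appendices A, B, and C. Section 6 concludes.

**Notation.** For matrices, $\|X\|=\max_{i,j}|X_{ij}|$ and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. For vectors, $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm. We write $t_+=\max\{t,0\}$. We often describe a correlation matrix by assigning a unit vector to each asset, and then use the same symbol for the asset and its vector.

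## 2 The Stability Problem

### 2.1 Patterns, Rules, and Methods

A *pattern* on $n$ assets is a nonempty set $\mathcal N$ of unordered pairs of distinct assets, called the stressed pairs. The remaining pairs form $\mathcal B$. We regard $\mathcal N$ as a graph and write $\bar\kappa=|\mathcal N|$. Its *cover number* $k$ is the least size of a set of assets meeting every pair in $\mathcal N$.

**Example 2.1** Let $1\le m\le n-2$. The band test of Qi and Sun (2010) fixes only the correlations among the first $m$ assets, and has $k=n-m$. The local test stresses only the correlations among the last $n-m$ assets, and has $k=n-m-1$. If $\mathcal B=\emptyset$, then $k=n-1$.

Fix a pattern and a correlation matrix $C$. A *target* is a symmetric matrix with entries in $[-1,1]$ that satisfies (H1) and (H3). Let $\mathcal F$ be the set of positive semidefinite targets, and put
$$d(G)=\min_{X\in\mathcal F}\|X-G\|.$$
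A *rule* is any map $R$ from the targets to $\mathcal F$. Its *modulus* is
$$\omega(\varepsilon)=\sup\{\|R(G)-R(G')\|:\ \|G-G'\|\le\varepsilon\}.$$
A nondecreasing function $\varphi$ is an *error bound* for $R$ if $\|R(G)-G\|\le\varphi(d(G))$ for every target. For $A\ge1$, the rule is *$A$-accurate* if $\varphi(d)=Ad$ is an error bound. Such a rule leaves valid targets unchanged.

A *method* for a family of patterns assigns a rule to each pattern in the family and each positive definite $C$. Its modulus is the supremum of the moduli of its rules, and its error bounds are those common to all its rules. A method is *uniformly stable* if its modulus tends to zero as $\varepsilon\downarrow0$.

### 2.2 The Relation to Value-at-Risk

Consider positions $w_i$ with volatilities $\sigma_i$, and put $u_i=w_i\sigma_i/\sum_j|w_j|\sigma_j$. In the covariance VaR model, the ratio of the portfolio VaR to the sum of the stand-alone VaRs is $V_X(u)=(u^TXu)^{1/2}\in[0,1]$. For correlation matrices $X$ and $X'$,
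$$\tfrac12\|X-X'\|\ \le\ \sup_{\sum_i|u_i|=1}\big|V_X(u)^2-V_{X'}(u)^2\big|\ \le\ \|X-X'\|.$$
The upper bound is the triangle inequality. For the lower bound, put weight $1/2$ on each of two assets. Hence a method is uniformly stable exactly when the normalized VaRs of all portfolios are uniformly equicontinuous functions of the target.

### 2.3 Main Results

**Theorem 2.2** *There is an absolute constant $\eta_0>0$ such that the following holds for every family of patterns.*

(i) *If $\bar\kappa\le\kappa_0$ throughout the family, the Frobenius method is $\sqrt{\kappa_0}$-accurate and has $\omega(\varepsilon)\le\sqrt{\kappa_0}\,\varepsilon$.*

(ii) *If $\bar\kappa$ is unbounded and $k\le k_0$ throughout the family, there is a $2$-accurate method with $\omega(\varepsilon)\le3(k_0\varepsilon)^{1/3}$. Every $A$-accurate method has $\omega(\varepsilon)\ge\varepsilon^{1/3}/(3A)$ for $0<\varepsilon\le1$. The Frobenius method has $\omega(\varepsilon)\ge1/2$ for all $\varepsilon>0$.*

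(iii) *If $k$ is unbounded, no uniformly stable method satisfies $\|R(X)-X\|\le\eta_0$ for all its rules $R$ and all $X\in\mathcal F$.*

**Theorem 2.3** *For the family of all patterns with cover number at most $k$, there is a $2$-accurate method with $\omega(\varepsilon)\le3(k\varepsilon)^{1/3}$. Every $A$-accurate method for this family has*
$$\omega(\varepsilon)\ge\frac{(k\varepsilon)^{1/3}}{3A}\qquad\text{for }0<\varepsilon\le1/k.$$

Part (i) of Theorem 2.2 is immediate. The Frobenius rule is a Euclidean projection in the $\bar\kappa$ stressed coordinates, so it is nonexpansive, and $\|z\|\le|z|\le\sqrt{\bar\kappa}\,\|z\|$ on $\mathbb R^{\bar\kappa}$. The rest of the paper proves the other assertions.

## 3 A Convex Optimization Approach

### 3.1 General Discussions

In this section $C$ is positive definite. Both of our rules minimize a convex loss plus a multiple of $-\log\det X$. Maximizing a determinant under an entrywise tolerance is familiar from covariance selection (Banerjee, El Ghaoui, and d'Aspremont 2008). We use two properties of this function, neither of which involves $n$. The first is a barrier inequality of the kind found in Nesterov and Nemirovskii (1994).

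**Lemma 3.1** *Let $X,Y\in\mathcal F$, with $X$ positive definite.*

(a) $\langle X^{-1},Y-X\rangle\ge-k$.

(b) *If $Y$ is also positive definite, then $\operatorname{tr}(X^{-1}HY^{-1}H)\ge\|H\|^2$ for every symmetric $H$. In particular,*
$$\langle X^{-1}-Y^{-1},Y-X\rangle\ge\|Y-X\|^2.$$

**Proof.** The principal submatrix of $Y-X$ outside a minimum cover is zero. The quadratic form of $Y-X$ thus vanishes on a subspace of codimension $k$, and so it has at most $k$ negative eigenvalues. The congruent matrix $X^{-1/2}YX^{-1/2}-I$ also has at most $k$ negative eigenvalues, and each is at least $-1$. Taking its trace gives (a).

For (b), put $M=X^{-1/2}HY^{-1/2}$, so that the trace equals $\|M\|_F^2$. The columns of $X^{1/2}$ and $Y^{1/2}$ are unit vectors, and $H=X^{1/2}MY^{1/2}$. Hence $\|H\|\le\|M\|_{\rm op}\le\|M\|_F$. The last assertion follows from $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. □

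Let $\ell$ be a finite convex function and let $\mu>0$. Then $\ell(X)-\mu\log\det X$ has a unique minimizer $X$ on $\mathcal F$, and $X$ is positive definite. The optimality condition and Lemma 3.1(a) give
$$\ell(Y)-\ell(X)\ \ge\ \mu\langle X^{-1},Y-X\rangle\ \ge\ -\mu k\qquad(Y\in\mathcal F).\tag{1}$$

### 3.2 A Rule with a Dimension-Free Modulus

**Algorithm 3.2**

*Step 0.* Choose $\lambda\in(0,1]$.

*Step 1.* Compute $d(G)$. If $d(G)=0$, return $G$.

*Step 2.* Otherwise, return the solution of
$$\min_{X\in\mathcal F}\ \ \|X-G\|-\frac{\lambda\,d(G)}{k}\log\det X.$$

**Theorem 3.3** *For every pattern and every positive definite $C$, Algorithm 3.2 is $(1+\lambda)$-accurate and has $\omega(\varepsilon)\le3(k\varepsilon/\lambda)^{1/3}$.*

**Proof.** Accuracy follows from (1), with $Y$ a point of $\mathcal F$ nearest to $G$.

Let $\|G-G'\|\le\varepsilon$, and let $X,X'$ be the outputs. Put $\Delta=\|X-X'\|\le2$. We may assume that $d=d(G)\le d'=d(G')$, and then $d'\le d+\varepsilon$. Accuracy gives
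$$\Delta\le2d+\varepsilon+2d'\le4d+3\varepsilon.\tag{2}$$

Suppose that $d>0$, and put $\mu=\lambda d/k$ and $\mu'=\lambda d'/k$. Apply the first inequality of (1) to each problem, with $Y$ the solution of the other, and add. The two losses differ by at most $\varepsilon$ at every point, so
$$2\varepsilon\ \ge\ \mu\langle X^{-1}-X'^{-1},X'-X\rangle+(\mu'-\mu)\langle X'^{-1},X-X'\rangle.$$
By Lemma 3.1, the right side is at least $\mu\Delta^2-k(\mu'-\mu)\ge\mu\Delta^2-\varepsilon$. Therefore $d\Delta^2\le3k\varepsilon/\lambda$, and this also holds when $d=0$. Multiplying (2) by $\Delta^2$ gives
$$\Delta^3\le12k\varepsilon/\lambda+12\varepsilon\le24k\varepsilon/\lambda.\qquad\square$$

Taking $\lambda=1$ proves the upper bounds in Theorems 2.2(ii) and 2.3.

### 3.3 An Unconstrained Rule with an Additive Tolerance

If an additive error $\eta>0$ is acceptable, one smooth problem gives a Lipschitz rule. For $x\in\mathbb R^{\bar\kappa}$, let $X(x)$ be the symmetric matrix that satisfies (H1) and (H3) and has stressed entries $x$. Write $G=X(g)$. We use the standard smoothing of the maximum norm (Nesterov 2005),
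$$S(z)=\frac1\beta\log\sum_{i=1}^{\bar\kappa}\big(e^{\beta z_i}+e^{-\beta z_i}\big),\qquad\beta=\frac{2\log(2\bar\kappa)}\eta.$$
The rule returns $X(x)$, where $x$ solves
$$\min_{x\in\mathbb R^{\bar\kappa}}\ \ S(x-g)-\mu\log\det X(x),\qquad\mu=\frac\eta{2k}.\tag{3}$$
The objective is $+\infty$ when $X(x)$ is not positive definite.

**Theorem 3.4** *For every pattern and every positive definite $C$, rule (3) returns a positive definite matrix, has error bound $d+\eta$, and satisfies*
$$\omega(\varepsilon)\le\frac{\sqrt{k\log(2\bar\kappa)}}{\eta}\,\varepsilon.$$

**Proof.** The error bound follows from (1) and $\|z\|\le S(z)\le\|z\|+\eta/2$.

Let $H$ be the Hessian of $S$ at $x-g$, and let $B$ be the Hessian of $-\log\det X(\cdot)$ at $x$. For any vector $h$, the number $h^THh/\beta$ is the variance of a random variable with values $\pm h_i$. Hence $0\le h^THh\le\beta\|h\|^2$. Lemma 3.1(b) gives $h^TBh\ge\|h\|^2$.

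By the implicit function theorem, $x$ depends smoothly on $g$, with $(H+\mu B)\dot x=H\dot g$. Thus
$$\mu\|\dot x\|^2\le\dot x^TH\dot g-\dot x^TH\dot x\le\tfrac14\,\dot g^TH\dot g\le\tfrac\beta4\|\dot g\|^2.$$
Integrating along the segment between two targets completes the proof. □

## 4 Optimality of the Cube Root

### 4.1 Passing to Subpatterns

Our examples are simplest when $C$ is singular. The next lemma shows that this loses nothing. The pattern *induced* on a set of assets consists of all the stressed pairs inside that set.

**Lemma 4.1** *Suppose that a method has error bound $\varphi$ and modulus $\omega$. Let $\mathcal N'$ be an induced subpattern of a pattern in its family, and let $C'$ be any correlation matrix on the assets of $\mathcal N'$. Then $(\mathcal N',C')$ admits a rule with error bound $\varphi$ and modulus at most $\omega$.*

**Proof.** For $0<\tau<1$, put $\iota_\tau(G)=((1-\tau)G+\tau I)\oplus I$, where the last block corresponds to the remaining assets. The matrix $\iota_\tau(C')$ is positive definite, so the method provides a rule $R_\tau$ for it. The map $\iota_\tau$ sends targets to targets and feasible matrices to feasible matrices. It does not increase distances, so $d(\iota_\tau(G))\le d(G)$.

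Restrict $R_\tau(\iota_\tau(G))$ to the assets of $\mathcal N'$, and take the limit along one fixed free ultrafilter on $\tau=1/2,1/3,\dots$. The limit is feasible for $(\mathcal N',C')$, and both bounds pass to the limit. □

We will also use the following fact. Suppose that $Cu=0$, and that the support of $u$ contains no stressed pair. Then every $Y\in\mathcal F$ has $u^TYu=0$, and hence
$$Yu=0.\tag{4}$$
In words, a linear relation among assets whose mutual correlations are fixed holds in every replacement.

### 4.2 The Lower Bound

The construction hides many small correlations from the target. An accurate rule has to reconstruct them, although each has very little influence on the target. The averaging over a discrete cube is in the spirit of Enflo (1969).

**Proposition 4.2** *Let $p,D$ be positive integers and let $\theta\in(0,1]$. Put $N=pD$ and $\delta=D^{-1/2}$. Put $d_0=\delta$ if $p=1$, and $d_0=\max\{\delta,\theta/\sqrt p\}$ otherwise. There are a pattern and a correlation matrix for which every rule with an error bound satisfying $\varphi(d_0)\le\theta/2$ has*
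$$\omega(2\theta/N)\ge\delta.$$
*The pattern has cover number at most $p+1$ and $\bar\kappa\le(p+1)(N+2^N)$. If $p=1$, it is a star.*

**Proof.** Take orthonormal vectors $e_{ij}$ and $a_i$, for $i\le p$ and $j\le D$, and a unit vector $w$ orthogonal to all of them. The assets are the $e_{ij}$, the $a_i$, and
$$\bar a=\frac1{\sqrt p}\sum_ia_i,\qquad s_\sigma=\frac\theta{\sqrt N}\sum_{i,j}\sigma_{ij}e_{ij}+\sqrt{1-\theta^2}\,w\quad(\sigma\in\{\pm1\}^N).$$
If $p=1$, then $\bar a$ and $a_1$ are the same asset. Let $C$ be the Gram matrix. The stressed pairs are all those of the forms
$$(a_i,e_{ij}),\qquad(a_i,s_\sigma),\qquad(\bar a,e_{ij}),\qquad(\bar a,s_\sigma).$$
They are covered by $a_1,\dots,a_p,\bar a$. The correlation of $a_i$ with $e_{i'j}$ is fixed at zero when $i'\ne i$.

For $x\in\{\pm1\}^N$, let $G^x$ be the target with
$$G^x(\bar a,s_\sigma)=\theta\,x^T\sigma/N$$
and all other stressed entries zero. Replacing each $a_i$ by $\delta\sum_jx_{ij}e_{ij}$, and $\bar a$ accordingly, preserves all the fixed correlations. The resulting feasible matrix agrees with $G^x$ at the pairs $(\bar a,s_\sigma)$. Its entries at $(a_i,e_{ij})$ and $(\bar a,e_{ij})$ are at most $\delta$ in absolute value, and those at $(a_i,s_\sigma)$ are at most $\theta/\sqrt p$. Thus $d(G^x)\le d_0$.

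Let $Y=R(G^x)$ and $y_{ij}(x)=Y(a_i,e_{ij})$. The target has the values $\pm\theta$ at $(\bar a,s_{\pm x})$. The error bound and (4) give
$$\theta\ \le\ Y(\bar a,s_x)-Y(\bar a,s_{-x})=\frac{2\theta}{\sqrt{pN}}\sum_{i,j}x_{ij}\,y_{ij}(x).$$
Since $\sqrt{pN}=N\delta$, some $(i,j)$ has $\mathbb E[x_{ij}y_{ij}(x)]\ge\delta/2$ for uniformly random $x$. Hence there are sign vectors $x,x'$, differing only at $(i,j)$, with $|y_{ij}(x)-y_{ij}(x')|\ge\delta$. Their targets satisfy $\|G^x-G^{x'}\|=2\theta/N$. □

**Proof of Theorem 2.3.** Only the lower bound remains. Take $p=k-1$ if $k\ge4A^2+1$, and $p=1$ otherwise. In both cases $p\ge k/(5A^2)$, and the pattern of Proposition 4.2 has cover number at most $k$. Set
$$D=\lceil8A^2(k\varepsilon)^{-2/3}\rceil,\qquad\theta=2A\delta.$$
Then $\theta<1$ and $Ad_0\le\theta/2$. Also $D\le9A^2(k\varepsilon)^{-2/3}$, so $\delta\ge(k\varepsilon)^{1/3}/(3A)$. Finally,
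$$\frac{2\theta}N=\frac{4A\delta^3}p\le\frac{20}{8^{3/2}}\,\varepsilon<\varepsilon.$$
Lemma 4.1 and Proposition 4.2 now give $\omega(\varepsilon)\ge\delta$. □

The same example shows that Theorem 3.4 is sharp in the worst case.

**Corollary 4.3** *For every $k\ge1$ and $0<\eta\le1/4$, there is a pattern with cover number at most $k$ on which every method with error bound $d+\eta$ has Lipschitz constant at least $\sqrt{k\log(2\bar\kappa)}/(84\eta)$.*

**Proof.** Take $p=k-1$ if $k\ge17$, and $p=1$ otherwise. Put $D=\lceil\eta^{-2}\rceil$ and $\theta=4\eta$. Then $d_0\le\eta$, so Lemma 4.1 and Proposition 4.2 bound the Lipschitz constant below by $\delta N/(8\eta)\ge N/12$. Since $k\le16p$ and $\log(2\bar\kappa)\le3N$, we have $k\log(2\bar\kappa)/\eta^2\le48N^2$. □

### 4.3 Families with Bounded Cover Number

**Proof of Theorem 2.2(ii).** Consider a cover of size at most $k_0$. One of its assets has at least $(\bar\kappa-k_0^2)/k_0$ neighbors outside the cover, and no two of these form a stressed pair. The family therefore contains every star as an induced subpattern. The proof of Theorem 2.3 with $k=1$ uses only stars, so it gives $\omega(\varepsilon)\ge\varepsilon^{1/3}/(3A)$.

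Now apply Lemma 4.1 to the Frobenius method. The resulting rule is again the Frobenius rule, because it inherits the inequality $\|R(G)-G\|_F\le\|X-G\|_F$ for every feasible $X$. Let $m$ be even and let $v_0,w$ be orthonormal. Take the star whose leaves are $v_0$ and
$$v_j=(-1)^jm^{-1/2}v_0+(1-1/m)^{1/2}w,\qquad j=1,\dots,m.$$
The feasible correlations of the center with the leaves are
$$z_0=t,\qquad z_j=(-1)^jm^{-1/2}t+(1-1/m)^{1/2}u,\qquad t^2+u^2\le1.$$
Their squared Euclidean distance from the target $(1,0,\dots,0)$ is $(t-1)^2+t^2+(m-1)u^2$. The Frobenius rule thus returns $z_0=1/2$. The valid target with $t=1$ and $u=0$ is only $m^{-1/2}$ away, and it is returned unchanged. Hence $\omega(m^{-1/2})\ge1/2$ for every even $m$. □

## 5 Patterns with Unbounded Cover Number

A *matching* consists of disjoint stressed pairs. A *biclique* consists of two groups of assets, with exactly the pairs between the groups stressed. In a *clique*, every pair is stressed. The following consequence of Ramsey's theorem is known (see Dabrowski, Demange, and Lozin 2013).

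**Lemma 5.1** *If $k$ is unbounded in a family of patterns, then its induced subpatterns include all matchings, or all bicliques, or all cliques.*

**Proof.** The endpoints of a maximal set of disjoint edges form a cover. The family therefore has arbitrarily long lists of disjoint edges $a_ib_i$. Color each pair $i<j$ by recording which of $a_ia_j$, $b_ib_j$, $a_ib_j$, $b_ia_j$ are edges. Ramsey's theorem gives arbitrarily large index sets on which the color is constant.

If $a_ia_j$ or $b_ib_j$ is an edge in this color, we obtain a clique. Otherwise, if $a_ib_j$ or $b_ia_j$ is an edge, the $a$'s from one half of the index set and the $b$'s from the other half induce a biclique. In the remaining case we obtain an induced matching. One of the three cases occurs for arbitrarily large sizes, and hence for all sizes. □

Each of these three classes is an obstruction to stability.

**Proposition 5.2** *There is an absolute constant $\eta_1\in(0,1/20]$ with the following property. Let $0<\delta\le1$, and let $\omega:[0,\infty)\to[0,2]$ be nondecreasing with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Each of the classes*

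(a) *matchings with one additional isolated asset,*

(b) *bicliques,*

(c) *cliques*

*contains a pattern such that, for some correlation matrix $C$, no rule with modulus at most $\omega$ satisfies*
$$d(G)\le\delta\quad\Longrightarrow\quad\|R(G)-G\|\le\eta_1.\tag{5}$$

**Proof.** See Appendices A, B, and C, respectively. □

**Proof of Theorem 2.2(iii).** Put $\eta_0=\eta_1/2$. Suppose that a uniformly stable method with modulus $\omega$ moves valid targets by at most $\eta_0$. Comparing a target with a nearest feasible matrix shows that
$$\varphi(d)=\eta_0+d+\omega(d)$$
is an error bound. Choose $\delta\in(0,1]$ with $\varphi(\delta)\le\eta_1$.

A matching with an isolated asset is an induced subpattern of a larger matching. By Lemmas 5.1 and 4.1, every pattern in one of the classes (a), (b), (c) therefore admits, for every $C$, a rule with modulus at most $\omega$ that satisfies (5). This contradicts Proposition 5.2. □

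We make three remarks.

(R1) For the band and local tests, a uniformly stable method that leaves valid targets unchanged exists exactly when the number $n-m$ of stressed assets is bounded. The size $m$ of the fixed block plays no role. For $\mathcal B=\emptyset$ and unbounded $n$, there is no such method.

(R2) The examples of Section 4 use exponentially many assets, but the matching example does not. It has $n=2k+1$, with $k\ge2$ a power of two. Apply Lemma 4.1 and inequality (7) below with $\delta=\eta_0$. They show that a method for this pattern with error bound $d+\eta_0$ has Lipschitz constant at least $c\sqrt k$, for an absolute $c>0$. Rule (3) with $\eta=\eta_0$ achieves $O(\sqrt{k\log k})$.

(R3) The biclique example also gives a result about operator balls. It is Corollary B.1 below.

## 6 Conclusion

Whether a family of correlation stress tests can be made uniformly stable in the maximum norm is decided by the number of assets needed to cover the stressed pairs. When this number $k$ is bounded, Algorithm 3.2 attains the modulus $(k\varepsilon)^{1/3}$ up to a constant, which is the best worst-case order for methods with constant-factor accuracy. When it is unbounded, no method that nearly preserves valid targets is uniformly stable.

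Two quantitative questions are not settled here. One is the exact dependence on $k$ for the band pattern itself. The other is the best exponent in case (ii) when a method is only required to leave valid targets unchanged.

## Appendix A: Matchings

We construct a matching for which an accurate rule must approximately compute a Hadamard transform. The argument uses the weak coordinatewise correlation between a Gaussian vector and its transform, which Aaronson (2010) exploited in another setting.

**(i) Constants.** Let $g$ be a standard normal variable. For $L\ge2$, put $\rho=1/(100L)$ and $s=25\rho^2$. Gaussian tails decay faster than any power, so we can fix $L$ such that
$$2500\,\mathbb E(|g|-L)_+^2\le(s/8)^2.$$
Put $\eta_1=s/8$. Let $[\,\cdot\,]$ denote coordinatewise truncation to $[-L,L]$. Integration by parts gives $\mathbb E\,g[g]=\mathbb P(|g|\le L)\ge3/4$.

**(ii) The feasible set.** Let $N$ be a power of two. Let $W$ be an $N\times N$ orthogonal matrix with entries $\pm N^{-1/2}$. In $\mathbb R^{2N}$, let $P$ be the orthogonal projection with kernel $\{(x,Wx):x\in\mathbb R^N\}$, and let $J$ be the orthogonal projection onto the constant vectors. For $z=(x,y)\in\mathbb R^{2N}$, put
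$$S_1=I-(1-\rho^2)P,\qquad S_2=I-(1-\rho^2)J,\qquad\Sigma(z)=\begin{pmatrix}S_1&\operatorname{Diag}(z)\\\operatorname{Diag}(z)&S_2\end{pmatrix}.$$
The diagonal entries of $\Sigma(z)$ lie in $[1/2,1]$. The matrix $\Sigma(z)$ is positive semidefinite exactly when
$$T(z)=S_1^{-1/2}\operatorname{Diag}(z)S_2^{-1/2}=\big(I+(\rho^{-1}-1)P\big)\operatorname{Diag}(z)\big(I+(\rho^{-1}-1)J\big)$$
is a contraction. We have
$$\|P\operatorname{Diag}(z)J\|_{\rm op}=\frac{|Pz|}{\sqrt{2N}}=\frac{|y-Wx|}{2\sqrt N}.$$
Considering $PT(z)J$ for the lower bound, and expanding $T(z)$ for the upper bound, we obtain
$$\frac{|y-Wx|}{2\rho^2\sqrt N}\ \le\ \|T(z)\|_{\rm op}\ \le\ \frac{|y-Wx|}{2\rho^2\sqrt N}+\frac{2\|z\|}\rho.\tag{6}$$

Let $\Lambda=I_N\oplus\delta I_N\oplus I_{2N}$, and let $b_i=(1-(\Lambda\Sigma(0)\Lambda)_{ii})^{1/2}$. Define
$$X(z)=\begin{pmatrix}1&b^T\\b&\Lambda\Sigma(z)\Lambda+bb^T\end{pmatrix},\qquad C=X(0).$$
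We stress the $2N$ pairs at which $X(z)$ depends on $z$. They form a matching, and the first asset is isolated. Up to additive constants, the stressed entries are $x$ and $\delta y$. Taking a Schur complement shows that
$$\mathcal F=\{X(z):\ \|T(z)\|_{\rm op}\le1\}.$$

**(iii) The targets.** For $\xi\in\mathbb R^N$, let $G(\xi)=X(s[\xi],0)$. Since $sL\le1/2$, its $2\times2$ principal submatrices are positive semidefinite, so it is a target.

Let $\xi$ be standard Gaussian, and call it *good* if $|[W\xi]-W[\xi]|\le\sqrt N/25$. The left side has second moment at most $4N\,\mathbb E(|g|-L)_+^2$. Hence $\xi$ fails to be good with probability at most $(s/8)^2$. For good $\xi$, (6) gives
$$\|T(s[\xi],s[W\xi])\|_{\rm op}\le\tfrac12+\tfrac12,$$
and so $d(G(\xi))\le\delta sL\le\delta$.

**(iv) The contradiction.** Suppose that $R$ has modulus at most $\omega$ and satisfies (5). Write $R(G(\xi))=X(x(\xi),y(\xi))$. The functions $x$ and $y$ are continuous, and feasibility bounds their coordinates by $1$. Thus $\|x-s[\xi]\|$ is always at most $2$, and it is at most $s/8$ for good $\xi$. By the Cauchy–Schwarz inequality,
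$$\mathbb E\,x_i\xi_i\ge\frac{3s}4-\frac s8-2\cdot\frac s8=\frac{3s}8\qquad(i\le N).$$
Feasibility and (6) give $|y-Wx|\le2s\sqrt N/25$. Therefore
$$\mathbb E\,y^TW\xi\ \ge\ \mathbb E\,x^T\xi-\frac{2sN}{25}\ \ge\ \frac{sN}4.$$

Choose $j$ with $\mathbb E\,y_j(W\xi)_j\ge s/4$. Let $w^T$ be the $j$th row of $W$, and put $g=w^T\xi$ and $\xi'=\xi-gw$. Then $g$ is standard normal and independent of $\xi'$, so $\mathbb E\,g\,y_j(\xi')=0$. Moreover, $\|G(\xi)-G(\xi')\|\le|g|/\sqrt N$. It follows that
$$\frac{\delta s}4\ \le\ \delta\,\mathbb E\,g\big(y_j(\xi)-y_j(\xi')\big)\ \le\ \mathbb E\,|g|\,\omega\big(|g|/\sqrt N\big).\tag{7}$$
By dominated convergence, the right side tends to zero as $N\to\infty$. So (7) fails for large $N$, which proves Proposition 5.2(a). □

## Appendix B: Bicliques

This construction orients the edges of a tree away from a root. Moving the root changes the orientation only along a path, a fact that also underlies the representations of Pytlik and Szwarc (1986).

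Fix an integer $q\ge\max\{3,\delta^{-2}\}$. For every integer $r\ge2$, there is a finite connected $q$-regular graph $\Gamma$ of girth greater than $6r$ (Erdős and Sachs 1963). Index an orthonormal basis $(e_u)$ by its vertices, and put
$$s_u=q^{-1/2}\sum_{u'\sim u}e_{u'}.$$
Each of the two groups of assets is a copy of $\{e_u\}\cup\{s_u\}$. Let $C$ be block diagonal, with the Gram matrix of these vectors in both blocks. Below, the pair $(f,f')$ has $f$ in the first group and $f'$ in the second. For every contraction $T$, the cross correlations $f^TTf'$ define a feasible matrix.

For a vertex $v$, put $\chi_v(u)=(1-\operatorname{dist}(v,u)/r)_+$. Define an antisymmetric matrix $T_v$ by
$$T_v(u,u')=-T_v(u',u)=\frac{\chi_v(u)}{2\sqrt q}\quad\text{if }u'\sim u\text{ and }\operatorname{dist}(v,u')=\operatorname{dist}(v,u)+1,$$
with all other entries zero. It is supported on a tree with degrees at most $q$. The adjacency matrix of such a tree has norm at most $2\sqrt q$, so $T_v$ is a contraction.

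Let $G_v$ be the target with
$$G_v(e_u,s_u)=\tfrac12\chi_v(u),\qquad G_v(s_u,e_u)=-\tfrac12\chi_v(u),$$
and all other cross correlations zero. We compare it with the feasible matrix given by $T_v$.

- The number $e_u^TT_vs_u=-s_u^TT_ve_u$ equals $1/2$ for $u=v$. It is within $1/q$ of $\chi_v(u)/2$ for every $u$. Indeed, a vertex $u\ne v$ within distance $r$ of $v$ has one neighbor nearer to $v$ and $q-1$ neighbors farther away, and beyond that distance both numbers vanish.
- Every $e_u^TT_ve_{u'}$ is at most $1/(2\sqrt q)$ in absolute value.
- Distinct vertices $u,u'$ have at most one common neighbor, so $|e_u^TT_vs_{u'}|$ and $|s_u^TT_ve_{u'}|$ are at most $1/(2q)$.
- Two vertices are joined by at most $2q-1$ walks of length three, so $|s_u^TT_vs_{u'}|\le q^{-1/2}$.

Hence $d(G_v)\le q^{-1/2}\le\delta$.

Suppose that $R$ has modulus at most $\omega$ and satisfies (5). Let $y_v(u,u')$ be the entry of $R(G_v)$ at $(e_u,e_{u'})$. Apply (5) at $(e_v,s_v)$ and $(s_v,e_v)$. Since $\eta_1\le1/4$, relation (4) gives
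$$\sum_{u\sim v}y_v(v,u)\ge\frac{\sqrt q}4,\qquad\sum_{u\sim v}y_v(u,v)\le-\frac{\sqrt q}4.\tag{8}$$
Subtract these inequalities and sum over $v$. This shows that the average of $y_v(v,u)-y_u(v,u)$ over ordered pairs of adjacent vertices is at least $1/(2\sqrt q)$. Adjacent vertices have $\|G_v-G_u\|\le1/r$, so $\omega(1/r)\ge1/(2\sqrt q)$. This fails for large $r$, which proves Proposition 5.2(b). □

A metric space is an *absolute uniform retract* if every metric space containing it admits a uniformly continuous retraction onto it.

**Corollary B.1** *With the operator norm, the closed unit balls of the compact operators and of the bounded operators on real $\ell_2$ are not absolute uniform retracts.*

**Proof.** We first show that
$$\|T_v-T_u\|_{\rm op}\le\frac2{\sqrt q}+\frac{2\operatorname{dist}(u,v)}r.\tag{9}$$
This is trivial if $\operatorname{dist}(u,v)>r$. Otherwise both matrices are supported on the ball of radius $2r$ about $v$, which is a tree. The edges of the path from $u$ to $v$ contribute at most $2/\sqrt q$ to the norm of the difference. On all other edges the two orientations agree, so these contribute at most $\operatorname{dist}(u,v)/r$.

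Embed either operator space linearly and isometrically in $\ell_\infty$. Suppose that $R$ is a uniformly continuous retraction of $\ell_\infty$ onto the unit ball, with modulus $\omega$. Choose $q$ with $\omega(2/\sqrt q)\le1/4$. Regard the $T_u$ as operators on $\ell_2$, and define coordinatewise in $\ell_\infty$
$$Z_v=\min_u\Big(T_u+\frac{2\operatorname{dist}(u,v)}r\,\mathbf 1\Big).$$
By (9), $\|Z_v-T_v\|\le2/\sqrt q$. Thus $\|R(Z_v)-T_v\|_{\rm op}\le1/4$, and the matrix entries $y_v$ of $R(Z_v)$ satisfy (8). Adjacent vertices have $\|Z_v-Z_u\|\le2/r$. As above, $\omega(2/r)\ge1/(2\sqrt q)$ for every $r$, a contradiction. □

## Appendix C: Cliques

Here no correlation is fixed, so (4) is not available. We use the fact that a free group has approximate characters that are far from every character. This phenomenon belongs to the theory of Ulam stability (Kazhdan 1982; Burger, Ozawa, and Thom 2013), and the counting function below is due to Brooks (1981). We start with a standard convexity argument.

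**Lemma C.1** *Let $f$ be a positive definite function on a group, with $f(1)=1$ and $|f|\ge1-2\eta$ everywhere, where $\eta<1/8$. Then some homomorphism $\psi$ into the unit circle satisfies $|f-\psi|\le16\eta$ everywhere.*

**Proof.** Write $f(g)=\langle\pi(g)v,v\rangle$, with $\pi$ a unitary representation and $v$ a unit vector. In the Hilbert–Schmidt operators, take the closed convex hull of the rank-one projections onto the vectors $\pi(g)v$. Its element $T$ of least norm is unique, and so it commutes with $\pi$. It is positive, has trace at most $1$, and satisfies $\langle Tv,v\rangle\ge(1-2\eta)^2\ge1-4\eta$.

The largest eigenvalue of $T$ therefore exceeds $1/2$ and is simple, and the others are at most $4\eta$. A corresponding unit eigenvector $w$ satisfies $\pi(g)w=\psi(g)w$ for a homomorphism $\psi$. Also $|\langle v,w\rangle|^2\ge1-8\eta$. Decomposing $v$ along $w$ and its invariant orthogonal complement gives
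$$|f(g)-\psi(g)|\le2\big(1-|\langle v,w\rangle|^2\big)\le16\eta.\qquad\square$$

**Proof of Proposition 5.2(c).** Let $\mathbb F$ be the free group on $a,b$, with word length $|g|$. Put $\gamma=\delta/3$. Define $\vartheta(g)$ as $\gamma$ times the difference between the numbers of occurrences of $ab$ and of $b^{-1}a^{-1}$ in the reduced word $g$. Then $\vartheta(g^{-1})=-\vartheta(g)$, and
$$|\vartheta(h)-\vartheta(g)-\vartheta(g^{-1}h)|\le3\gamma=\delta.\tag{10}$$
To see (10), cut the three geodesics joining $1$, $g$, and $h$ in the Cayley tree at their common vertex. The contributions of the pieces cancel, and each cut removes at most one occurrence.

Let $B_r=\{g:|g|\le r\}$ and $\chi(g)=(1-|g|/r)_+$. Take the clique on $B_r\times\{1,2\}$, with $C=I$. Let $Q(t)$ be the rotation of the plane through the angle $t$. Define a target $G$ by its $2\times2$ blocks,
$$G(g,g)=I,\qquad G(g,h)=\chi(g)\chi(h)\,Q\big(\vartheta(g^{-1}h)\big)\quad(g\ne h).$$
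Replacing $\vartheta(g^{-1}h)$ by $\vartheta(h)-\vartheta(g)$ gives a correlation matrix. Indeed, the result is the Gram matrix of the columns of the matrices $\chi(g)Q(\vartheta(g))$, plus a nonnegative diagonal matrix. By (10), $d(G)\le\delta$.

Suppose that for every $r$ there is a rule with modulus at most $\omega$ that satisfies (5). Average it over all relabellings of the assets. Since $\mathcal F$ is convex, the averaged rule keeps both properties, and it commutes with relabellings. Let $Y_r$ be its output at $G$.

For $c\in\{a,b\}$, extend the map $g\mapsto cg$ on $\{g\in B_r:cg\in B_r\}$ to a permutation of $B_r$. The elements omitted from its domain or range have length $r$, so $\chi$ vanishes on them. On the other elements, the map preserves $g^{-1}h$ and changes $\chi$ by at most $1/r$. The permutation therefore changes $G$ by at most $2/r$, and it changes $Y_r$ by at most $\omega(2/r)$.

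Let $r\to\infty$ along a subsequence on which all entries of $Y_r$ converge. The limit is a positive semidefinite kernel $Y$ on $\mathbb F\times\{1,2\}$ with unit diagonal. It is invariant under left multiplication by $a$ and $b$, and hence by all of $\mathbb F$. By (5),
$$\|Y(1,g)-Q(\vartheta(g))\|\le\eta_1\qquad(g\in\mathbb F).$$

Put $z=(1,-\mathrm i)^T/\sqrt2$, so that $Q(t)z=e^{\mathrm it}z$. The function $f(g)=z^*Y(1,g)z$ is positive definite, with $f(1)=1$ and $|f-e^{\mathrm i\vartheta}|\le2\eta_1$. Lemma C.1 gives a homomorphism $\psi$ with
$$|\psi(g)-e^{\mathrm i\vartheta(g)}|\le18\eta_1\le0.9\qquad(g\in\mathbb F).$$

If all positive powers of a unimodular number lie within $0.9$ of $1$, that number is $1$, since otherwise the averages of its powers tend to zero. As $\vartheta(a^m)=\vartheta(b^m)=0$ for all $m\ge1$, we obtain $\psi(a)=\psi(b)=1$. Thus $\psi\equiv1$. But $\vartheta((ab)^m)=\gamma m$, so the same observation gives $e^{\mathrm i\gamma}=1$. This contradicts $0<\gamma\le1/3$. □
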